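\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Des}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Faults}{\mathcal{F}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ok}{\mathit{ok}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill$\diamond$\par}

\begin{document}

\title{Redundancy Laws for Masking Fault-Tolerance in Rendezvous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Redundancy Laws for Masking Fault-Tolerance}
\institute{}
\maketitle

\begin{abstract}
The masking distance of Castro, D'Argenio, Demasi and Putruele measures how many faults it takes to make one finite implementation depart from its nominal model. We determine how this number, $\kappa(N)$, depends on the amount $N$ of redundancy. Our implementations have a finite controller and $N$ identical finite-state replicas. The replicas interact by rendezvous, can be overwritten all at once, and are read by a Presburger-definable voter. The nominal model is finite and prescribes one verdict of the voter in each state. We prove that, on each residue class of a computable period, $\kappa(N)$ is eventually infinite or equals $cN+r(N)$ with $c$ rational, where $r(N)$ is eventually constant, or diverges at most logarithmically, or is $\Theta(N^{1/d})$ for an integer $d\geq2$. The case and the numbers $c,d$ are computable. This holds for the strong and weak distances if the nominal model is deterministic, and for the strong distance if no rendezvous consults the voter. Without these two hypotheses both the classification and its computability fail. The proof rests on the same two-term law for least-cost reachability in arbitrary Petri nets.
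\end{abstract}

\section{Introduction}\label{sec:intro}

Fault-tolerant systems are built with spare resources. A memory keeps several copies of each bit, a controller votes on the outputs of several modules, and a protocol allows several attempts to send a message. Such a design has a parameter $N$, the amount of redundancy, and its designer needs to know what increasing $N$ buys. For a plain majority vote, two more replicas mask one more fault. Once replicas interact, or the logic that coordinates them can fail, errors may spread, and it is no longer clear that more redundancy helps at all.

Castro, D'Argenio, Demasi and Putruele~\cite{CDDP19} single out the measurement of this gain as a central problem. They define a game between a nominal model and an implementation with faults. Its value, the \emph{masking distance}, is $1/(1+\kappa)$, where $\kappa$ is the number of faults needed to expose a difference between the two. Their algorithm treats one instance at a time. For a memory with $3$, $5$, $7$ and $9$ bits it returns $1/3$, $1/4$, $1/5$ and $1/6$. A table of this kind suggests a law but cannot establish it, and it does not tell us which laws are possible.

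In this paper we find the possible laws for a general class of designs, and show how to compute the law of a given design. A design has a finite controller and $N$ identical finite-state replicas. A step either involves the controller and boundedly many replicas, or tests a Presburger condition and overwrites the whole configuration. A voter maps each configuration to a verdict that the user can see, and the nominal model, which is finite and independent of $N$, prescribes the verdicts. We prove that on each residue class of a computable period, for large $N$, either all faults are masked or $\kappa(N)$ has one of the forms
\[
 cN+c_0,\qquad cN+r(N)\ \text{ with } r(N)\to\infty,\ r(N)=O(\log N),\qquad cN+\Theta(N^{1/d}),
\]
with computable rationals $c,c_0$ and a computable integer $d\geq2$. The theorem covers the strong and weak distances for deterministic nominal models. It covers the strong distance for nondeterministic ones, provided that rendezvous steps do not consult the voter. We show that this proviso cannot be dropped.

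Thus, for these designs, the marginal return on redundancy is always a rational number. If it is zero, then $O(\sqrt N)$ faults break the system: no design has a threshold of order $N^{2/3}$ or $N/\log N$. One can also decide whether adding replicas drives the masking distance to zero.

The proof has two parts. We first turn the infinite family of masking games into one optimization problem on a Petri net, although a Petri net can neither evaluate a vote nor detect that an action is refused. We then prove the law for every Petri net. Polynomial growth rates were known for the length of runs that start from arbitrary counter values of a given size and end anywhere~\cite{BCKNVZ18,Zuleger20}. Here the endpoints and the number $N$ must be met exactly, since an error of a constant factor would hide both terms of the law.

Section~\ref{sec:prelim} recalls the masking game and the results on Petri nets that we use. Section~\ref{sec:laws} defines designs and develops the classification. Section~\ref{sec:cases} shows that every value of $c$ and $d$ occurs, and where the classification stops. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. The proofs are in the appendix.

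\section{Preliminaries}\label{sec:prelim}

\paragraph{The masking game.}
Let $\Sigma$ be a finite set of visible actions, $\tau$ the silent action, and $\Faults$ a finite set of faults. Let $A$ and $A'$ be finite labelled transition systems, of which only $A'$ has transitions labelled in $\Faults$. The \emph{strong masking game}~\cite{CDDP19} is played on pairs of states, starting from the initial ones. In each round the \emph{refuter} takes a transition of either system. If it is a fault, $A$ stays where it is. Otherwise the \emph{verifier} must take an equally labelled transition of the other system, and the refuter wins if there is none. In the \emph{weak} game the non-fault transitions are replaced by weak ones: a weak $e$-step, for $e\in\Sigma$, is a path labelled in $\tau^*e\tau^*$, and a weak $\tau$-step is a path labelled in $\tau^*$.

The \emph{threshold} $\kappa\in\Nat\cup\{\infty\}$ is the least $k$ such that the refuter can force a win with at most $k$ faults. A play won with $k$ faults pays $1/(1+k)$ and other plays pay $0$. The value of the game, which is the strong or weak \emph{masking distance}, is therefore $1/(1+\kappa)$.

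\paragraph{Petri sets.}
A \emph{vector addition system} (VAS) is a finite set of integer vectors, called actions, whose coordinates are called counters. A \emph{run} is a sequence of nonnegative integer vectors, each obtained from the previous one by adding an action. Fix a source and a target vector, and give each action a weight in $\Nat^n$. The set of total weights of the runs from source to target is a \emph{Petri set}. Petri nets and VAS with control states define the same sets.

We use the standard constructions on these sets~\cite{Hack76}. Presburger sets are Petri sets. So is the set of triples $(x,y,k)$ such that a given net has a run from $x$ to $y$ with $k$ designated steps. Petri sets are effectively closed under union, product, projection and intersection. (For intersection, one net adds its weights to fresh counters and the other must remove them.) For $R\subseteq\Nat^2$ we write
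\[
 \mu_R(N)=\min\{k \mid (N,k)\in R\},\qquad \min\emptyset=\infty .
\]

\paragraph{Schemes.}
A \emph{scheme} for a VAS is a sequence of components $1,\dots,I$, joined by single actions $t_1,\dots,t_{I-1}$. Component $i$ has a set $X_i$ of \emph{free} counters and a strongly connected graph $G_i$ with a root. The vertices of $G_i$ are valuations of the other counters, and its edges carry actions that update these valuations correctly. Some free counters have a prescribed value on entry, and some have one on exit. A \emph{run of the scheme} is a run $\rho_1t_1\rho_2\cdots\rho_I$ in which each $\rho_i$ follows a \emph{root cycle} of $G_i$, that is, a closed walk at the root, and meets the prescribed values. The first entry and the last exit are prescribed to be the source and the target.

We write $[\pi]$ for the vector of edge counts of a walk $\pi$, and $\Delta$ for the effect on the counters of a walk or of a vector of edge counts. A \emph{circulation} is a nonnegative vector of edge counts with equal inflow and outflow at each vertex. The \emph{profile} $z=(a_i,\psi_i,b_i)_i$ of a run lists the entry vector, the edge counts and the exit vector of each $\rho_i$. A coordinate of $a_i$ or $b_i$ is \emph{fixed} if it is prescribed or not free. Profiles satisfy the \emph{characteristic system} $Bz=\zeta$, which says that each $\psi_i$ is a circulation, that $b_i=a_i+\Delta\psi_i$ and $a_{i+1}=b_i+t_i$, and that the fixed coordinates have their values. A \emph{homogeneous solution} is a vector $z\geq0$ with $Bz=0$. It vanishes on the fixed coordinates. The scheme is \emph{perfect} if:
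\begin{enumerate}[(P1)]
\item The characteristic system has a solution over $\Nat$, and some integer homogeneous solution is positive on all coordinates that are not fixed.
\item Each $G_i$ has root cycles $U_i$ and $D_i$ as follows. On the free counters prescribed on entry, $U_i$ has positive effect and stays nonnegative when started from the prescribed values. On the free counters prescribed on exit, $D_i$ has negative effect and stays nonnegative when it ends in the prescribed values.
\end{enumerate}

\begin{theorem}[known results]\label{thm:known}
\begin{enumerate}[(i)]
\item One can compute finitely many perfect schemes whose runs are exactly the runs of a given VAS from a given source to a given target~\cite{Lambert92,LS15}.
\item Every Petri subset of $\Nat$ is effectively ultimately periodic~\cite{HJ94}.
\item Given a Petri net and a Presburger set $H$, let $Z$ be the set of markings that cannot reach $H$. One can compute a Presburger set $Z'\subseteq Z$ that is reachable from every marking of $Z$~\cite[Theorem 9.3]{JL24}.
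\item Reachability is decidable for VAS with control states in which one counter can be tested for zero~\cite{Bonnet11,Reinhardt08}.
\item For every real matrix $M$ there is a constant $C$ such that each $w\geq0$ lies within distance $C\|Mw\|$ of the cone $\{w'\geq0\mid Mw'=0\}$~\cite{Hoffman52}.
\end{enumerate}
\end{theorem}

\section{Redundancy Laws}\label{sec:laws}

\subsection{Replicated Designs}

Let $L$ be a finite set of controller states and $Q$ a finite set of replica states. A \emph{configuration} $\gamma=(\ell,x)\in L\times\Nat^Q$ records how many replicas are in each state. Its \emph{size} is the sum of the entries of $x$. A \emph{reset} is a Presburger-definable map $\theta$ that sends each $N$ to a configuration of size $N$. We fix a nonempty set $O\subseteq\Sigma$ of \emph{verdicts}.

\begin{definition}\label{def:design}
A \emph{design} $\Des$ consists of an initial reset $\theta_0$, a voter, and finitely many rules, each with a label in $(\Sigma\setminus O)\cup\{\tau\}\cup\Faults$.
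\begin{itemize}
\item The \emph{voter} is a Presburger-definable map $\out$ from configurations to $O$. Each configuration $\gamma$ has a loop labelled $\out(\gamma)$.
\item A \emph{local rule} is given by $\ell,\ell'\in L$, vectors $p,p'\in\Nat^Q$ with equal sums, and a set $O'\subseteq O$. For every $x\in\Nat^Q$ with $\out(\ell,x+p)\in O'$, it leads from $(\ell,x+p)$ to $(\ell',x+p')$.
\item A \emph{global rule} is given by a Presburger set of configurations and a reset $\theta$. It leads from each configuration of size $N$ in that set to $\theta(N)$.
\end{itemize}
The design is \emph{feedback-free} if $O'=O$ in every local rule. The instance $\Des_N$ is the transition system on the configurations of size $N$, with initial state $\theta_0(N)$.
\end{definition}

Local rules express rendezvous, faults of single replicas, and faults of the controller. With feedback they also express repair, such as copying the voted value into one replica. Global rules express writes, rollbacks and the renewal of a retry budget. A system without a voter is the case $|O|=1$.

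\begin{definition}
A \emph{nominal model} is a finite transition system $A$ without faults in which each state $s$ has exactly one transition labelled in $O$, and this transition is a loop. We call its label $\out(s)$. The model is \emph{deterministic} if it has no $\tau$-transitions and no state has two transitions with the same label.
\end{definition}

As a running example, take the memory cell of~\cite{CDDP19} with $N$ bits. Here $Q=\{0,1\}$ and the controller is trivial. The verdict is $\mathrm{R}_1$ if more than half of the bits are $1$, and $\mathrm{R}_0$ otherwise. The writes $\mathrm{W}_0,\mathrm{W}_1$ are global rules, and a bit flip is a local rule labelled by a fault. The nominal model is the two-state cell, and the threshold is $\lceil N/2\rceil$.

\subsection{The Classification}

\begin{definition}\label{def:law}
A function $\kappa:\Nat\to\Nat\cup\{\infty\}$ \emph{obeys a redundancy law} if there is a period such that, on each of its residue classes, one of the following holds for all large $N$:
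\begin{enumerate}[(L1)]
\item $\kappa(N)=\infty$;
\item $\kappa(N)=cN+c_0$;
\item $\kappa(N)=cN+r(N)$, where $r(N)\to\infty$ and $r(N)=O(\log N)$;
\item $\kappa(N)=cN+\Theta(N^{1/d})$, with a positive second term.
\end{enumerate}
Here $c\geq0$ and $c_0$ are rational and $d\geq2$ is an integer. To \emph{compute the law} is to compute the period and, for each class, the case and its parameters $c,c_0,d$.
\end{definition}

The running example has period $2$ and is in case (L2) on both classes, with $c=1/2$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A$ be a nominal model and $\Des$ a design. Suppose that
\begin{enumerate}[(a)]
\item $A$ is deterministic and $\kappa(N)$ is the strong or the weak threshold of $A$ and $\Des_N$, or
\item $\Des$ is feedback-free and $\kappa(N)$ is the strong threshold of $A$ and $\Des_N$.
\end{enumerate}
Then $\kappa$ obeys a redundancy law, which can be computed from $A$ and $\Des$.
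\end{theorem}

Since the distance is $1/(1+\kappa(N))$, we obtain at once:

\begin{corollary}
Under (a) or (b), it is decidable whether the masking distance between $A$ and $\Des_N$ tends to $0$. On each residue class of the period, the distance is either $O(1/N)$ or $\Omega(1/\sqrt N)$.
\end{corollary}

Theorem~\ref{thm:main} is the conjunction of Theorems~\ref{thm:reduce} and~\ref{thm:petri} below.

\subsection{From Masking Games to Petri Sets}

For a given $N$, a global rule has only one target, so a cheapest path uses it at most once. This gives the first step.

\begin{lemma}\label{lem:paths}
Given a feedback-free design $\Des$ and a Presburger set $H$ of configurations, one can compute a Petri set $R$ such that $\mu_R(N)$ is the least number of faults on a path of $\Des_N$ from $\theta_0(N)$ to $H$.
\end{lemma}

Feedback appears to give a design the power of zero tests. However, until the first failure the verdict agrees with the nominal one, and a deterministic nominal model can be tracked in the finite control. A second difficulty is that, in the weak game, the refuter also wins when some action has become unreachable by silent steps. Theorem~\ref{thm:known}(iii) turns this into a reachability condition at no extra cost in faults.

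\begin{theorem}\label{thm:reduce}
Under (a) or (b), one can compute a Petri set $R$ with $\kappa=\mu_R$.
\end{theorem}

\subsection{Least Costs in Petri Sets}\label{sec:petri}

\begin{theorem}\label{thm:petri}
For every Petri set $R\subseteq\Nat^2$, the function $\mu_R$ obeys a redundancy law, which can be computed from a presentation of $R$.
\end{theorem}

We call the two weights of a run its \emph{gain} and its \emph{cost}. By Theorem~\ref{thm:known}(i), $\mu_R$ is a minimum over finitely many perfect schemes. For the rest of this section we fix one of them; hidden constants depend only on it. We ignore the weights of the joining actions $t_i$, which only shift gain and cost by constants. Gain and cost are then nonnegative linear forms $g(z)$ and $f(z)$ in the edge counts. We assume that some edge has positive gain, since otherwise the scheme contributes to only one value of $N$.

\paragraph{The linear term.}
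Let $c$ be the minimum of $f(z)$ over the real homogeneous solutions with $g(z)=1$. This linear program is feasible by (P1), so $c$ is a nonnegative rational. By duality there is a rational row vector $y$ such that $\bar f=f-cg-yB$ has nonnegative coefficients. Every profile satisfies
\begin{equation}\label{eq:dual}
 f(z)=c\,g(z)+\bar f(z)+y\zeta .
\end{equation}
Call a coordinate \emph{costly} if its coefficient in $\bar f$ is positive. Entry and exit coordinates may be costly too. The \emph{load} of $z$ is the sum of its costly coordinates. Let $\varepsilon(N)$ be the least load of a run with gain $N$. By~\eqref{eq:dual}, the least cost of such a run is $cN+y\zeta+\Theta(\varepsilon(N))$. It remains to determine $\varepsilon$.

\paragraph{Meeting $N$ exactly.}
Let $h=(a^h_i,\psi^h_i,b^h_i)_i$ be a multiple of the homogeneous solution in (P1), so large that
\begin{equation}\label{eq:h}
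 a_i^h+\Delta U_i\geq1 \ \text{ and }\ b_i^h-\Delta D_i\geq1 \ \text{ on } X_i,
 \qquad \psi_i^h-[U_i]-[D_i]\geq1 .
\end{equation}
On the prescribed counters, these inequalities hold by (P2). Put $P=g(h)>0$. Call $N$ \emph{admissible} if $N\equiv g(z^0)\pmod P$ for some solution $z^0$ over $\Nat$ of the characteristic system. The admissible classes are computable by integer programming, and $\varepsilon=\infty$ outside them.

A \emph{detour} consists of an integer vector $a_i$ and a root cycle $\pi_i$ for each $i$, such that its profile $(a_i,[\pi_i],a_i+\Delta\pi_i)_i$ is a homogeneous solution. Its \emph{deficit} is the least $n\geq0$ such that $a_i+\Delta\pi\geq-n$ on $X_i$, for all $i$ and all prefixes $\pi$ of $\pi_i$. The next lemma is Lambert's iteration argument~\cite{Lambert92} with a detour inserted in the middle.

\begin{lemma}\label{lem:iterate}
For each solution $z^0$ over $\Nat$ of the characteristic system there is $n_0$ with the following property. If $n\geq n_0$ and $z$ is the profile of a detour of deficit at most $n$, then $z^0+(n+1)h+z$ is the profile of a run.
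\end{lemma}

\begin{lemma}\label{lem:close}
Let $T:\Nat\to\Nat_{\geq1}$ be nondecreasing, with $T(N)=o(N)$. Suppose that for every large $N$ there is a detour whose load and deficit are at most $T(N)$, and whose gain is a multiple of $P$ in $[N-T(N),N]$. Then $\varepsilon(N)=O(T(N))$ for large admissible $N$.
\end{lemma}

\paragraph{The exponent.}
A run can make use of a large counter value only if it can both build it up and dispose of it. We therefore cut each component into two halves. A \emph{split vector} is a nonnegative real vector $w=(a_i,u_i,m_i,v_i,b_i)_i$ in which $u_i$ and $v_i$ are circulations, $m_i=a_i+\Delta u_i$, and $(a_i,u_i+v_i,b_i)_i$ is a homogeneous solution. The gain and load of $w$ are those of this solution.

To drop the index $i$, we work in the disjoint union of the graphs $G_i$. A \emph{local counter} $x$ is a component $i$ together with a counter in $X_i$. We write $a(x)$, $m(x)$, $b(x)$ for the corresponding entries, and $\Delta_x$ for the effect of the edges of $G_i$ on that counter.

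We define polyhedral cones $\Cone_1\supseteq\Cone_2\supseteq\cdots$, starting with the cone $\Cone_1$ of all split vectors. Let $E_j$ be the set of edges on which $u+v$ is positive for some member of $\Cone_j$. Let $Y_j$ be the set of local counters on which $m$ is positive for some member of $\Cone_j$. Splitting $h$ with $u_i=[U_i]$ shows, by~\eqref{eq:h}, that $E_1$ contains all edges and $Y_1$ all local counters. Put
\[
 \deg x=\sup\{j\mid x\in Y_j\}\geq1 .
\]
A \emph{$j$-block} is a strongly connected component of the graph with all the vertices and with edge set $E_j$. Since $E_j$ is the support of a circulation, each of its edges lies in a $j$-block. We write $u|_H$ for the restriction of $u$ to the edges of a block $H$.

\begin{definition}\label{def:cones}
For $j\geq2$, the cone $\Cone_j$ consists of the members of $\Cone_{j-1}$ that have load zero and satisfy
\begin{equation}\label{eq:block}
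 \Delta_x(u|_H)=\Delta_x(v|_H)=0
\end{equation}
whenever $\deg x\leq j-2$ and $H$ is a $(j-\deg x)$-block. The \emph{order} of the scheme is $d=\sup\{j\mid g\text{ does not vanish on }\Cone_j\}$.
\end{definition}

This is a proper recursion: $\deg x\leq j-2$ means $x\notin Y_{j-1}$, and $j-\deg x\leq j-1$. Intuitively, $\Cone_j$ describes what a run of load $K$ can do at scale $K^j$. The pairing of degrees with blocks comes from Zuleger's analysis of termination time~\cite{Zuleger20}.

\begin{lemma}\label{lem:cones}
\begin{enumerate}[(i)]
\item From a computable index on, the cones $\Cone_j$ are equal to one cone $\Cone_\infty$, with sets $E_\infty$ and $Y_\infty$. Its members satisfy~\eqref{eq:block} for all $x\notin Y_\infty$ and all blocks $H$ of $E_\infty$. The order $d$ is computable, and $2\leq d\leq\infty$.
\item Each $\Cone_j$, $j\leq\infty$, contains a vector $w_j$ whose entries are multiples of $P$, whose parts $u$ and $v$ both have support $E_j$, whose part $m$ is positive on $Y_j$, and whose gain is positive if $j\leq d$.
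\item The members of $\Cone_j$ also satisfy~\eqref{eq:block} when $\deg x=j-1$ and $H$ is a $1$-block.
\end{enumerate}
\end{lemma}

The order gives matching bounds on $\varepsilon$.

\begin{lemma}\label{lem:lower}
If $d<\infty$, then $\varepsilon(N)=\Omega(N^{1/d})$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For large admissible $N$, we have $\varepsilon(N)=O(N^{1/d})$ if $d<\infty$, and $\varepsilon(N)=O(\log N)$ if $d=\infty$.
\end{lemma}

Finally, we separate (L2) from (L3). A \emph{free pump} is an integer homogeneous solution $(a_i,\psi_i,b_i)_i$ with load zero and positive gain, together with closed walks $\lambda_{i,1},\dots,\lambda_{i,p}$ in each $G_i$, based at arbitrary vertices and possibly empty, such that
\[
 \psi_i=\sum_{q=1}^p[\lambda_{i,q}],\qquad
 a_i+\Delta\lambda_{i,1}+\dots+\Delta\lambda_{i,q}\geq0\quad\text{for all }q\leq p .
\]

\begin{lemma}\label{lem:pump}
It is decidable whether a free pump exists. If one does, $\varepsilon$ is bounded on large admissible $N$. If none does, $\varepsilon(N)\to\infty$.
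\end{lemma}

\section{Case Studies}\label{sec:cases}

Roots and logarithms appear when errors spread and the mechanism that contains them can itself fail. Consider replicas with states $\ok$, $e_1,\dots,e_d$ and $e'_1,\dots,e'_d$. A replica in state $e_j$ or $e'_j$ holds a corrupt value with hop count $j$. It may forward this value once, and the prime records that it has no permission to do so. A spurious restart of the controller renews the permissions. The controller starts in state $\mathit{run}$, all replicas start in $\ok$, and the rules are:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
label & controller & replicas\\ \hline
fault & $\mathit{run}$ & $\ok\to e_1$\\
$\tau$ & $\mathit{run}$ & $e_j+\ok\to e'_j+e'_{j+1}$ \quad $(j<d)$\\
fault & $\mathit{run}\to\mathit{restart}$ & \\
$\tau$ & $\mathit{restart}$ & $e'_j\to e_j$\\
$\tau$ & $\mathit{restart}\to\mathit{run}$ &
\end{tabular}
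\end{center}
The verdict is $\mathit{bad}$ if at least half of the replicas are corrupt, and $\mathit{good}$ otherwise. The nominal model has one state, with verdict $\mathit{good}$. The weak threshold is $\Theta(N^{1/d})$. Without hop counts, that is, with the forwarding rule $e+\ok\to e'+e'$, it falls to $\Theta(\log N)$; this is the doubling mechanism of Hopcroft and Pansiot~\cite{HP79}. Adding crashes supplies the linear term.

\begin{proposition}\label{prop:occur}
For every rational $c\geq0$ and every integer $d\geq2$, there are feedback-free designs whose weak thresholds against a one-state deterministic nominal model are $cN+O(1)$, $cN+\Theta(\log N)$ and $cN+\Theta(N^{1/d})$.
\end{proposition}

Theorem~\ref{thm:main} allows either feedback or a nondeterministic nominal model. It cannot allow both, since a design could then hide a zero test in a verdict that the nominal model leaves open.

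\begin{proposition}\label{prop:limit}
There is a nondeterministic nominal model with two states against which some design with feedback has strong threshold $\Theta(N^{2/3})$. For this model, it is undecidable whether the strong threshold of a given design is infinite for all large $N$.
\end{proposition}

\section{Related Work}\label{sec:related}

The masking distance~\cite{CDDP19} is related to the simulation distances of~\cite{CHR12}, and a stochastic counterpart is studied in~\cite{CDDP23}. These measures are computed for one finite system at a time.

A controller with identical processes communicating by rendezvous is the model of German and Sistla~\cite{GS92}. Horn and Sangnier~\cite{HS20} decide, in such a model, whether a target is reachable for all large $N$. Threshold automata~\cite{EJ26,KVW17} support the verification of fault-tolerant algorithms for all $N$, under a given resilience condition such as $N>3t$. That model has threshold guards on individual steps, which ours restricts to the visible verdict. In our setting the relation between $N$ and the number of faults is the output, and it need not be linear.

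On the Petri net side, the closest work is the asymptotic analysis of termination time~\cite{AK21,BCKNVZ18,Zuleger20}. Zuleger~\cite{Zuleger20} proves that, for a VAS with control states, the longest run from a configuration of size at most $n$ has length $\Theta(n^d)$ for a computable integer $d$, or at least exponential length. Equation~\eqref{eq:block} and the nested cycles in the proof of Lemma~\ref{lem:upper} adapt his method. In the linear case, the leading constant is obtained by linear programming in~\cite{Zuleger17}. Those runs may start with all counters large and have no final condition. What we add is the treatment of exact endpoints by split vectors across a whole perfect scheme, a bound for each individual $N$, and the use of reduced costs to find the term that follows the linear one. Leroux and Schnoebelen~\cite{LSch14} show that very slowly growing functions are not weakly computable by Petri nets. Abdulla and Mayr~\cite{AM13} compute optimal costs in priced timed nets, for a single instance.

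Part (b) of Theorem~\ref{thm:reduce} adapts the method by which Jan\v{c}ar and Moller~\cite{JM95} compare a net with a finite system through bounded bisimilarity. The ordering of runs used for Lemma~\ref{lem:pump} is due to Jan\v{c}ar~\cite{Jancar90}; see also~\cite{LS15}. Best, Darondeau and Gorrieri~\cite{BDG10} decide non-interference properties of unbounded nets that resemble masking, without counting faults.

\section{Conclusions and Future Work}\label{sec:concl}

For the designs and nominal models of Theorem~\ref{thm:main}, the effect of redundancy on masking follows one of four laws on each residue class, and a single computation finds the law.

The procedure is not efficient, and in this generality it cannot be. Silent rules can simulate any Petri net, drawing tokens from idle replicas, while the voter watches for a target marking. Deciding (L1) is therefore Ackermann-hard~\cite{CO21,Leroux21}. Tractable subclasses would be of practical interest. We have not separated the rates within (L3), nor treated the weak distance for nondeterministic nominal models. Our designs also exclude general broadcasts, network topologies and nominal models that grow with $N$. In particular, they do not cover the dining philosophers and Byzantine generals of~\cite{CDDP19}.

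\begin{thebibliography}{99}
\bibitem{AM13} P.A. Abdulla and R. Mayr. Priced timed Petri nets. \emph{Logical Methods in Computer Science}, 9(4), 2013.
\bibitem{AK21} M. Ajdar\'ow and A. Ku\v{c}era. Deciding polynomial termination complexity for VASS programs. In \emph{CONCUR}, 2021.
\bibitem{BDG10} E. Best, P. Darondeau, and R. Gorrieri. On the decidability of non interference over unbounded Petri nets. arXiv:1102.5585, 2011.
\bibitem{Bonnet11} R. Bonnet. The reachability problem for vector addition system with one zero-test. In \emph{MFCS}, 2011.
\bibitem{BCKNVZ18} T. Br\'azdil, K. Chatterjee, A. Ku\v{c}era, P. Novotn\'y, D. Velan, and F. Zuleger. Efficient algorithms for asymptotic bounds on termination time in VASS. In \emph{LICS}, 2018.
\bibitem{CDDP19} P.F. Castro, P.R. D'Argenio, R. Demasi, and L. Putruele. Measuring masking fault-tolerance. In \emph{TACAS}, 2019. arXiv:1811.05548.
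\bibitem{CDDP23} P.F. Castro, P.R. D'Argenio, R. Demasi, and L. Putruele. Quantifying masking fault-tolerance via fair stochastic games. arXiv:2309.07309, 2023.
\bibitem{CHR12} P. \v{C}ern\'y, T.A. Henzinger, and A. Radhakrishna. Simulation distances. \emph{Theoretical Computer Science}, 413, 2012.
\bibitem{CO21} W. Czerwi\'nski and {\L}. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In \emph{FOCS}, 2021.
\bibitem{EJ26} P. Eichler and S. Jacobs. Modular parameterized model checking of threshold-based distributed algorithms. arXiv:2611.07919, 2026.
\bibitem{GS92} S.M. German and A.P. Sistla. Reasoning about systems with many processes. \emph{Journal of the ACM}, 39(3), 1992.
\bibitem{Hack76} M. Hack. \emph{Decidability Questions for Petri Nets}. PhD thesis, MIT, 1976.
\bibitem{HJ94} D. Hauschildt and M. Jantzen. Petri net algorithms in the theory of matrix grammars. \emph{Acta Informatica}, 31, 1994.
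\bibitem{Hoffman52} A.J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
\bibitem{HP79} J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. \emph{Theoretical Computer Science}, 8, 1979.
\bibitem{HS20} F. Horn and A. Sangnier. Deciding the existence of cut-off in parameterized rendez-vous networks. In \emph{CONCUR}, 2020.
\bibitem{Jancar90} P. Jan\v{c}ar. Decidability of a temporal logic problem for Petri nets. \emph{Theoretical Computer Science}, 74, 1990.
\bibitem{JL24} P. Jan\v{c}ar and J. Leroux. On the home-space problem for Petri nets and its Ackermannian complexity. arXiv:2207.02697.
\bibitem{JM95} P. Jan\v{c}ar and F. Moller. Checking regular properties of Petri nets. In \emph{CONCUR}, 1995.
\bibitem{KVW17} I. Konnov, H. Veith, and J. Widder. On the completeness of bounded model checking for threshold-based distributed algorithms: Reachability. \emph{Information and Computation}, 252, 2017.
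\bibitem{Lambert92} J.-L. Lambert. A structure to decide reachability in Petri nets. \emph{Theoretical Computer Science}, 99, 1992.
\bibitem{Leroux21} J. Leroux. The reachability problem for Petri nets is not primitive recursive. In \emph{FOCS}, 2021.
\bibitem{LS15} J. Leroux and S. Schmitz. Demystifying reachability in vector addition systems. In \emph{LICS}, 2015. arXiv:1503.00745.
\bibitem{LSch14} J. Leroux and Ph. Schnoebelen. On functions weakly computable by Petri nets and vector addition systems. In \emph{Reachability Problems}, 2014.
\bibitem{Reinhardt08} K. Reinhardt. Reachability in Petri nets with inhibitor arcs. \emph{Electronic Notes in Theoretical Computer Science}, 223, 2008.
\bibitem{Zuleger17} F. Zuleger. Ranking functions for vector addition systems. arXiv:1710.10292, 2017.
\bibitem{Zuleger20} F. Zuleger. The polynomial complexity of vector addition systems with states. In \emph{FoSSaCS}, 2020. arXiv:1907.01076.
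\end{thebibliography}

\appendix

\section{Proofs for the Reduction}

\begin{proofof}{Lemma~\ref{lem:paths}}
A path with the fewest faults can be chosen without repeated configurations. It then uses each global rule at most once. Fix one of the finitely many sequences of distinct global rules. A path that follows this sequence consists of stretches of local steps separated by these rules. Without feedback, local steps are transitions of a Petri net, so the endpoints and the number of faults of a stretch range over a Petri set. The initial configuration, the guards and targets of the global rules, membership in $H$, and the sum $k$ of the fault counts are Presburger conditions on these data and on $N$. Intersect these sets, project onto $(N,k)$, and take the union over all sequences.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:reduce}}
\emph{Case (a).} It suffices to treat the weak game. The strong game has the same threshold as the weak game in which $\tau$ is renamed to a fresh visible action.

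Let $\Pi$ be the graph on pairs $(s,\gamma)$ in which silent and fault steps of $\gamma$ leave $s$ unchanged, and visible steps are taken jointly. Call a pair \emph{bad} if, for some $e\in\Sigma$, exactly one of $s$ and $\gamma$ has a weak $e$-step. Every play traces a path in $\Pi$ with the same faults, and the verifier can answer every challenge at a pair that is not bad. Conversely, the refuter can follow any path of $\Pi$ by moving in $\Des_N$, since the answers in $A$ are forced, and she wins at a bad pair without a further fault. So $\kappa(N)$ is the least number of faults on a path of $\Pi$ from the initial pair to a bad pair.

Define $\Pi^\circ$ like $\Pi$, except that a local rule tests $\out(s)\in O'$ in place of $\out(\gamma)\in O'$. Apart from verdict loops, $\Pi^\circ$ is the graph of a feedback-free design whose controller also stores $s$. Let $M$ be the Presburger set of pairs in which $\gamma$ has a visible step whose label is not enabled at $s$. Outside $M$ we have $\out(s)=\out(\gamma)$, so $\Pi$ and $\Pi^\circ$ have the same outgoing steps there. Hence the two graphs have the same paths up to the first visit to $M$. For $e\in\Sigma$ put
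\[
 H_e=M\cup\{(s,\gamma)\mid s\text{ has no $e$-step, or }\gamma\text{ has an $e$-step}\},
\]
and let $Z_e$ be the set of pairs that cannot reach $H_e$ by silent steps of $\Pi^\circ$.

Pairs in $M$ are bad. The silent paths from a pair in $Z_e$ avoid $M$, so they are the same in both graphs, and the pair is bad because of $e$. Conversely, suppose that a pair is bad because of $e$ and cannot silently reach $M$. Then $s$ has an $e$-step and $\gamma$ has no weak $e$-step, so the pair is in $Z_e$. Cutting paths at their first visit to $M$, we conclude that $\kappa(N)$ is the least number of faults on a path of $\Pi^\circ$ to $M\cup\bigcup_e Z_e$.

It remains to replace $Z_e$ by a Presburger set. Fix a state $s$ and the reset $\theta$ of a global rule. Apply Lemma~\ref{lem:paths} to the silent rules of $\Pi^\circ$, with initial configuration $(s,\theta(N))$. It shows that the numbers $N$ for which $(s,\theta(N))$ can silently reach $H_e$ form a Petri set. By Theorem~\ref{thm:known}(ii), this set is effectively Presburger. So we obtain a Presburger set $H'_e$ by adding to $H_e$ all pairs that have a silent global step to a pair outside $Z_e$. Now $Z_e$ is the set of pairs that cannot reach $H'_e$ by silent \emph{local} steps, and these steps form a Petri net. Theorem~\ref{thm:known}(iii) gives a Presburger set $Z'_e\subseteq Z_e$ that every pair of $Z_e$ can reach without faults. We finish by applying Lemma~\ref{lem:paths} to $\Pi^\circ$ and $M\cup\bigcup_eZ'_e$.

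\smallskip
\emph{Case (b).} Let $A$ have $n$ states and initial state $s_0$. Let $\sim_j$ be $j$-round strong bisimilarity on the union of $A$ and all $\Des_N$, with faults deleted. On $A$, the relations $\sim_{n-1}$ and $\sim_n$ coincide, since each proper refinement adds a class. For each state $s$, the set $\{\gamma\mid\gamma\sim_n s\}$ is effectively Presburger, by unfolding the definition. The \emph{type} of $\gamma$ is the set of states $s$ with $\gamma\sim_n s$.

If $\theta_0(N)\not\sim_n s_0$, then $\kappa(N)=0$. Otherwise, let $k$ be the least number of faults on a path from $\theta_0(N)$ that ends in a configuration of empty type, or ends with a fault that changes the type. We claim that $\kappa(N)=k$.

Let the refuter follow such a path. Unless she has already won, some position $(s,\gamma)$ with $s\not\sim_n\gamma$ occurs by the end of the path, because $A$ does not move on a fault. From there she wins without faults. Hence $\kappa(N)\leq k$.

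Conversely, the verifier can maintain $s\sim_n\gamma$ while fewer than $k$ faults have occurred. Each of these faults preserves the type. To any other challenge she has an answer that leads to a pair with $s'\sim_{n-1}\gamma'$. The type of $\gamma'$ contains some state $t$. Then $s'\sim_{n-1}t$, so $s'\sim_n t\sim_n\gamma'$. This proves the claim.

Finally, $k=\min(k_1,k_2+1)$, where $k_1$ and $k_2$ are the least numbers of faults needed to reach two Presburger sets: the configurations of empty type, and those with a type-changing fault. Lemma~\ref{lem:paths} and the closure properties give $R$, to which we add the pairs $(N,0)$ with $\theta_0(N)\not\sim_ns_0$.
\end{proofof}

\section{Proofs for Least Costs}

We use Euler's theorem in the following form. An integer circulation that is positive on all edges of a strongly connected graph is the vector of edge counts of a closed walk, which may start at any vertex. We call this walk a \emph{tour}. It visits every vertex, and it is empty if the graph has no edges.

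\begin{proofof}{Lemma~\ref{lem:iterate}}
Fix a component and omit its index. Write $z^0=(a^0,\psi^0,b^0)$, and let the detour have entry $a$, cycle $\pi$ and exit $b$. By~\eqref{eq:h}, there are tours $W$ and $W'$ from the root with $[W]=\psi^h-[U]-[D]$ and $[W']=\psi^0+\psi^h$. Starting from $a^0+(n+1)a^h+a$, follow
\[
 U^n\,\pi\,W^n\,W'\,D^n .
\]
This has the required profile. The profile solves the characteristic system, so the components fit together. Counters that are not free follow the vertices. We must check that the free counters stay nonnegative. Let $n_0$ bound the change of any counter along any segment of $U$, $W$, $W'$ or $D$, in all components.

After $U^n$, the free counters are at least $a+n$, by~\eqref{eq:h}. During $U^n$, a counter prescribed on entry stays nonnegative by (P2). Any other free counter is at least $n$ both before and after $U^n$. By linearity it is at least $n$ between any two copies of $U$, so it stays nonnegative.

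The cycle $\pi$ can be executed because its deficit is at most $n$, and it ends with values at least $b+n\geq n$. After $W^n$ the values are $a^0+a^h+b+n(b^h-\Delta D)\geq n$. So $W^n$ can be executed, again by linearity, and so can $W'$. The argument for $D^n$, read backwards from $b^0+(n+1)b^h+b$, is the same as for $U^n$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:close}}
Fix $z^0$ and $n_0$ for the residue class of $N$. Apply the hypothesis to
\[
 N'=N-g(z^0)-P\,(T(N)+n_0+1),
\]
which tends to infinity with $N$, and let $z$ be the profile of the resulting detour. The equation $g(z^0)+(n+1)P+g(z)=N$ defines an integer $n$. Since $N'-T(N)\leq g(z)\leq N'$, we have $T(N)+n_0\leq n=O(T(N))$. Lemma~\ref{lem:iterate} gives a run with gain $N$ and load $O(T(N))$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:cones}}
(i) The sets $E_j$ and $Y_j$ are computable by linear programming, and they decrease with $j$. So we can find $l\geq1$ such that they are constant for $l+1\leq j\leq2l+1$. Suppose that they are constant from $l+1$ up to some $j\geq2l+1$. The equations that define $\Cone_{j+1}$ concern the counters $x\notin Y_j$, which are those with $\deg x\leq l$. As $l+1\leq j+1-\deg x\leq j$, the blocks involved are the $(l+1)$-blocks. These same equations were imposed on $\Cone_{2l+1}$, because $\deg x\leq 2l-1$ and $l+1\leq2l+1-\deg x\leq2l$. Hence $\Cone_{j+1}=\Cone_j$. By induction $\Cone_\infty=\Cone_{2l+1}$, with the stated equations, and $d$ is computable.

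The cone $\Cone_2$ consists of all split vectors of load zero. An optimal solution $z$ of the program defining $c$ has $g(z)=1$ and $\bar f(z)=0$. Splitting it with $v=0$ shows that $d\geq2$.

(ii) If $(a,u,m,v,b)\in\Cone_j$, then also
\begin{equation}\label{eq:sym}
 (2a,\ u+v,\ a+b,\ u+v,\ 2b)\in\Cone_j ,
\end{equation}
as one checks on each defining equation. The cone is rational, so a suitable sum of its rational members is positive on every coordinate that does not vanish on the whole cone. By~\eqref{eq:sym}, both $u$ and $v$ of this sum have support $E_j$. Its gain is positive unless $g$ vanishes on $\Cone_j$. Let $w_j$ be a suitable multiple of it.

(iii) If $x\notin Y_j$, then $m(x)=0$ on $\Cone_j$, and~\eqref{eq:sym} gives $a(x)=b(x)=0$. Thus $\Delta_xu=\Delta_xv=0$. The $1$-blocks are the graphs $G_i$, so this is the claim.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:lower}}
Take a run of load at most $K$, where $K\geq1$, and cut each $\rho_i$ at an arbitrary point. Form a vector $w=(a,u,m,v,b)\geq0$ from the entry vectors, the edge counts before the cuts, the values at the cuts, the edge counts after the cuts, and the exit vectors. We show by induction on $j\geq1$ that
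\begin{equation}\label{eq:near}
 w \text{ is within distance } O(K^j) \text{ of } \Cone_{j+1},
\end{equation}
uniformly in the run and the cuts. Note that~\eqref{eq:near} has two consequences: edges outside $E_{j+1}$ are used $O(K^j)$ times, and local counters outside $Y_{j+1}$ stay $O(K^j)$ throughout their component.

By Theorem~\ref{thm:known}(v), it suffices to show that $w$ satisfies each equation defining $\Cone_{j+1}$ with error $O(K^j)$. The equations of $\Cone_1$ hold with error $O(1)$, and the equation for the load holds with error at most $K$. This settles $j=1$.

Now consider an equation~\eqref{eq:block} imposed at a level $l\leq j+1$, for a counter $x$ of degree $\eta\leq l-2$ and an $(l-\eta)$-block $H$. Both $\eta$ and $l-\eta-1$ lie between $1$ and $j-1$. By induction, $x$ stays $O(K^\eta)$, and edges outside $E_{l-\eta}$ are used $O(K^{l-\eta-1})$ times. The steps of the run along edges of $H$ therefore form $O(K^{l-\eta-1})$ contiguous segments on either side of the cut. Each segment changes $x$ by $O(K^\eta)$. So the error is $O(K^{l-1})$, which is $O(K^j)$.

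This proves~\eqref{eq:near}. Since $g$ vanishes on $\Cone_{d+1}$, the gain of the run is $O(K^d)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:upper}}
We construct detours for Lemma~\ref{lem:close}. All of them are built from integer combinations of the vectors $w_j$, so their gains are multiples of $P$.

\smallskip
\emph{Step 1: nesting.} A \emph{layer} is an integer split vector together with root cycles $\alpha$ and $\beta$ in each component, whose edge counts are $u$ and $v$. Its \emph{swing} $\sigma(x)$ is the largest absolute change of $x$ along a segment of $\alpha$ or of $\beta$. Given layers numbered $1,\dots,J$, form the detour with entry $\sum_ja^{(j)}$ and cycles
\[
 \alpha^{(1)}\cdots\alpha^{(J)}\beta^{(J)}\cdots\beta^{(1)} .
\]
Gains and loads add up. The counters just before $\alpha^{(j)}$ and just after $\beta^{(j)}$ are, respectively,
\[
 \sum_{j'<j}m^{(j')}+\sum_{j'\geq j}a^{(j')}
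 \qquad\text{and}\qquad
 \sum_{j'<j}m^{(j')}+\sum_{j'\geq j}b^{(j')} .
\]
Hence the deficit is at most $C$, provided that
\begin{equation}\label{eq:swing}
 \sigma^{(j)}(x)\leq C+\sum_{j'<j}m^{(j')}(x)\qquad\text{for all } j \text{ and } x .
\end{equation}

\emph{Step 2: layers with small swing.} Let $d<\infty$. For $1\leq l\leq d$ and an integer $K\geq1$, put
\[
 S_l=w_1+Kw_2+\dots+K^{l-1}w_l .
\]
We turn $S_l$ into a layer with
\begin{equation}\label{eq:layer}
 \sigma(x)\leq C\,K^{\min(\deg x,\ l-1)},
\end{equation}
for an integer $C\geq1$ that does not depend on $K$, $l$ or $x$. We construct $\alpha$; the construction of $\beta$ is the same. Write $u^j$ for the $u$-part of $w_j$.

For $j=l,\dots,1$ and each $j$-block $H$, define a closed walk $\alpha_H$ as follows. Take a tour of $u^j|_H$, starting at the root if $j=1$. If $j<l$, then for each $(j+1)$-block $H'$ in $H$, insert $K$ copies of $\alpha_{H'}$ at one visit to the starting vertex of $\alpha_{H'}$. Then
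\[
 [\alpha_H]=\sum_{p=j}^{l}K^{p-j}\,u^p|_H .
\]
The walks for the $1$-blocks are the required root cycles. They have length $O(K^{l-1})$, which gives~\eqref{eq:layer} when $\deg x\geq l-1$.

Now let $\eta=\deg x<l-1$, and let $H$ be a $j$-block. If $p\geq j+\eta$, then $u^p|_H$ is a sum of restrictions of $u^p$ to $(p-\eta)$-blocks. Each of them has zero effect on $x$, by Definition~\ref{def:cones} and Lemma~\ref{lem:cones}(iii). Only the terms with $p-j<\eta$ remain, so
\[
 \Delta_x\alpha_H=O(K^{\eta-1})\qquad\text{for every block }H .
\]
A prefix of $\alpha_H$ consists of $O(1)$ edges of the tour, $O(K)$ complete walks $\alpha_{H'}$, and at most one prefix of such a walk. By downward induction on $j$, it changes $x$ by $O(K^\eta)$. A segment is a difference of two prefixes, so~\eqref{eq:layer} follows.

\smallskip
\emph{Step 3: finite order.} Nest $n_1$ copies of $S_1$, then $n_2$ copies of $S_2$, and so on up to $S_d$, where every $n_l\geq CK$. The copies of $S_1$ have swing at most $C$. For a copy of $S_l$ with $l\geq2$ and a counter $x$, let $j=\min(\deg x,l-1)\geq1$. Since $x\in Y_j$, each copy of $S_j$ has $m(x)\geq K^{j-1}$. These copies come earlier, and together they contribute at least $CK^j$. So~\eqref{eq:swing} holds, and the deficit is at most $C$.

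Each copy has the load of $w_1$, because $w_j$ has load zero for $j\geq2$. The gain $g_l$ of $S_l$ is $\Theta(K^{l-1})$, by Lemma~\ref{lem:cones}(ii). Given a large $N$, take the largest $K$ with $CK(g_1+\dots+g_d)\leq N$. Then $K=\Theta(N^{1/d})$. Start with $n_l=CK$. For $l=d,\dots,1$, add as many copies of $S_l$ as keep the gain at most $N$. This adds at most $N/g_d=O(K)$ copies of $S_d$, and fewer than $g_{l+1}/g_l=O(K)$ copies of $S_l$ for $l<d$. The final gain is within $g_1=O(1)$ of $N$, and the load is $O(K)$. Lemma~\ref{lem:close} gives $\varepsilon(N)=O(N^{1/d})$.

\smallskip
\emph{Step 4: infinite order.} For an integer $s\geq1$, turn $w_1+sw_\infty$ into a layer as follows. Take tours of $u^1$ from the roots. For each block $H$ of $E_\infty$, insert $s$ copies of a tour of $u^\infty|_H$. Do the same for $v$. By Lemma~\ref{lem:cones}(i), each inserted tour has zero effect on every $x\notin Y_\infty$. So, for some constant $C\geq1$, the swing is at most $C$ outside $Y_\infty$ and at most $Cs$ on $Y_\infty$. Moreover, $m\geq s$ on $Y_\infty$. Layers with parameters $s_1,s_2,\dots$ therefore satisfy~\eqref{eq:swing} if
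\[
 1\leq s_j\leq1+(s_1+\dots+s_{j-1})/C .
\]
Choose each $s_j$ maximal, for as long as the total gain stays at most $N$. Then add one last layer, with the largest $s\geq1$ that keeps the gain at most $N$, if there is such an $s$. Each maximal choice multiplies the partial sum by at least $1+1/C$, and $g(w_\infty)>0$. So there are $O(\log N)$ layers, each with the load of $w_1$. The gain is within $g(w_1)+g(w_\infty)$ of $N$. Lemma~\ref{lem:close} gives $\varepsilon(N)=O(\log N)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:pump}}
Suppose that there is a free pump, with solution $z$. In component $i$, repeat a tour of $\psi^h_i$ from the root $p$ times, and insert $s$ copies of $\lambda_{i,q}$ into the $q$-th repetition. With entry $pa^h_i+sa_i$, this is a detour with profile $ph+sz$. Its load does not depend on $s$. At any point, if we disregard the boundedly many edges of the tours and of an unfinished copy of some $\lambda_{i,q}$, the counters are a nonnegative combination of $a^h_i$ and two consecutive partial sums of the pump. So the deficit is bounded independently of $s$. As $s$ ranges over the multiples of $P$, the gains are multiples of $P$ with bounded gaps. Lemma~\ref{lem:close} applies with a constant $T$.

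Suppose next that $\varepsilon(N)$ does not tend to infinity. Then there is an infinite sequence of runs with strictly increasing gains and identical costly coordinates. Describe each $\rho_i$ by its entry vector, its exit vector, and the word of its steps, where a step is an edge together with the vector at which it is taken. By the lemmas of Dickson and Higman, some run $\rho$ embeds into a later run $\rho'$. That is, in every component the entry and exit vectors of $\rho$ are at most those of $\rho'$, and the steps of $\rho$ are matched, in order, with steps of $\rho'$ that have the same edge and a vector at least as large.

The unmatched segments of $\rho'_i$ are closed walks, because consecutive edges of $\rho_i$ share a vertex and both walks begin and end at the root. Add the effects of the first $q$ of these segments to the difference of the entry vectors. The result is the difference of two matched vectors, or of the exit vectors, so it is nonnegative. The difference of the two profiles is a homogeneous solution with load zero and positive gain. We have found a free pump.

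To decide whether a free pump exists, we build a machine that guesses one. It keeps the partial sums of each component in a separate set of counters, starting with $a_1=0$. Within a component, it repeatedly guesses a closed walk that avoids costly edges. It performs the increments at once and records the decrements in debt counters, and one more counter holds the total debt. When the walk is closed, it repays debts from the main counters and tests the total for zero. Thus exactly the complete partial sums are required to be nonnegative. Between components it transfers tokens to the next set of counters, but only in coordinates where neither $b_i$ nor $a_{i+1}$ is fixed or costly. The finite control records whether an edge of positive gain has been used. A free pump exists if and only if the machine can use such an edge and finish with all counters at zero. This is decidable by Theorem~\ref{thm:known}(iv).
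\end{proofof}

\begin{proofof}{Theorem~\ref{thm:petri}}
Compute the perfect schemes, and discard those with no edge of positive gain. Consider a remaining scheme. Its least cost is infinite outside its admissible classes. On them it is $cN+r(N)$, by~\eqref{eq:dual}, where Lemmas~\ref{lem:lower}--\ref{lem:pump} show that $r$ is bounded, or as in (L3), or as in (L4). The case, $c$ and $d$ are computable.

Take a common multiple of the periods of the schemes, and fix a residue class. If it is admissible for no scheme, then (L1) holds. Otherwise, since every remainder is $o(N)$, only the admissible schemes with the least $c$ matter for large $N$. If one of these has a bounded remainder, then $\mu_R(N)-cN$ is bounded. If none does, but one is in case (L3), then so is the minimum. Otherwise (L4) holds, with the largest $d$ among them.

It remains to treat a class on which $\mu_R(N)-cN$ is bounded. This difference lies in $\frac1q\mathbb Z$, where $q$ is the denominator of $c$. For each $c_0\in\frac1q\mathbb Z$, the set
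\[
 \{N\mid \exists k:(N,k)\in R \text{ and } k\leq cN+c_0\}
\]
is a Petri set, and so it is effectively ultimately periodic. Search for one value $c_0$ whose set contains only finitely many members of the class, and for one whose set contains all but finitely many. Both exist. Refine the period by the periods of the finitely many sets from the first value to the second. On each resulting class, $\mu_R(N)-cN$ is eventually equal to a computable constant, which is (L2).
\end{proofof}

\section{Proofs for the Case Studies}

\begin{proofof}{Proposition~\ref{prop:occur}}
In the designs of Section~\ref{sec:cases}, the weak threshold is the least number of faults needed to reach the verdict $\mathit{bad}$. With $k$ faults, at most $k$ replicas get hop count $1$, and each replica forwards at most $k+1$ times. So at most $\sum_{j=1}^dk(k+1)^{j-1}=O(k^d)$ replicas become corrupt. Conversely, corrupt $k$ replicas and perform $k$ rounds. In each round, every corrupt replica with hop count below $d$ forwards once, and then a restart renews all permissions. Unless the verdict becomes $\mathit{bad}$ earlier, this gives $k\binom{k}{d-1}$ replicas with hop count $d$, using $2k$ faults. Hence the threshold is $\Theta(N^{1/d})$.

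Without hop counts, $k$ faults corrupt at most $k2^{k+1}$ replicas, while one corruption followed by $k$ rounds corrupts $2^k$. The threshold is then $\Theta(\log N)$.

For the linear term, choose an integer $q\geq\max(1,4c)$. Add a chain of $q$ faults that leads a replica from $\ok$, through new states, to a crashed state. The new states do not count as corrupt. Let the verdict be $\mathit{bad}$ only if at least $cN/q$ replicas have crashed and at least $N/2$ are corrupt. The two conditions need disjoint sets of faults. For large $N$, there are enough replicas to meet both, since each step corrupts at most one replica and $cN/q\leq N/4$. So the threshold increases by $q\lceil cN/q\rceil=cN+O(1)$. Keeping only the first condition gives the threshold $cN+O(1)$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:limit}}
Let the nominal model have states $s_0,s_1$ with verdicts $0,1$, and an $e$-transition from each state to both states. The initial state is $s_0$.

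Consider a deterministic machine with $N$ tokens, which are initially all in one of its counters. A \emph{move} instruction branches on whether a given source counter is empty and, if it is not, moves one token to another counter. The other instructions are \emph{skip}, \emph{wait} and \emph{halt}. We assume that the program begins with a skip, and that each wait is followed by a skip.

We represent tokens by replicas and counters by replica states. The controller stores the current instruction and a bit $b$, initially $0$. The verdict is $1-b$ at a move whose source is empty, and $b$ everywhere else. From $b$ and the verdict, local rules can tell whether the source is empty. So rules labelled $e$ can execute moves and skips, and we let them choose the next bit freely. At a wait, $e$-steps only choose a new bit, while a fault proceeds to the following skip and keeps $b$. At a halt there is no $e$-step.

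Faults preserve the verdict, and every configuration that is not at a halt has $e$-successors with both verdicts. So the verifier can keep the verdicts equal until the machine halts, and then she loses. Therefore $\kappa(N)$ is the number of waits executed before halting, and it is infinite if the machine does not halt.

A machine can try $m=1,2,\dots$ in turn, each time attempting to set aside $m^3$ tokens by three nested loops with $O(m)$ auxiliary tokens, and then returning them. The first failure occurs at $m=\Theta(N^{1/3})$. The machine then returns the tokens set aside, waits $m^2$ times and halts. This gives $\kappa(N)=\Theta(N^{2/3})$.

A machine can also simulate a given Minsky machine, and loop forever if it runs out of tokens. Then $\kappa(N)$ is infinite for all large $N$ if and only if the Minsky machine does not halt.
\end{proofof}

\end{document}
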